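# ADAM IS A UNIVERSAL LEARNER IN THE KERNEL REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the neural tangent parametrization, an infinitely wide network learns no features, whether it is trained by SGD or by Adam. For SGD this makes the network a kernel method. We show that for Adam it places almost no restriction on what can be learned from a given sample. We study a ReLU MLP with Gaussian initialization, square loss and binary labels, with one blank example added to the training set. We find that 1) every learning rule that respects input rotations and label negation is reproduced by Adam under some schedule of minibatches and nonnegative learning rates, fixed before the data is seen; and 2) polynomial-time rules that output polynomials of bounded degree are reproduced, up to a known scale, in polynomially many steps. In particular, a lazy network of polynomial width learns a class of single-index models from $O(d)$ samples, while no fixed power of $d$ suffices for kernel methods. The proofs compile Boolean circuits into schedules.

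## 1 INTRODUCTION

Infinite-width theory separates networks that learn features from networks that do not (Yang & Hu, 2021). Under SGD, those that do not are kernel methods (Jacot et al., 2018). On $N$ examples, their predictor lies in an $N$-dimensional space that is fixed before the labels are read. This fact underlies the standard lower bounds showing that feature learning saves samples.

Littwin & Yang (2023) derived the corresponding limit for adaptive optimizers, the adaptive neural tangent kernel (ANTK) limit. Its features are also frozen, but its updates are nonlinear in the residuals. They left the nature of this dynamics, and its implicit bias, open.

We determine which learning rules the ANTK limit can express for an MLP with two hidden layers. Only the symmetries of the model constrain them. Lazy Adam can approximate the predictions of a feature-learning network, or of a Bayes-optimal learner, from the same sample. So the absence of feature learning, by itself, implies no kernel-type sample lower bound for Adam.

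The results concern what Adam can do under a designed schedule. They do not describe its behavior under common schedules. They also use a small stability constant $\epsilon$ and a blank training example that carries no information about the task.

**Key Technical Contribution:** We treat the vector of training residuals as the memory of a computer. When a sign step overshoots, a second step of the same size undoes it exactly. Between the two steps, the overshoot dictates the sign of every other residual. This lets us copy bits between examples without knowing their inner products, and then measure those inner products and evaluate circuits on them. Minibatch steps write the results into the predictor.

**Our Contributions:**

1. We characterize the learning rules that the ANTK limit can approximate (Theorem 4.2).
2. We give an efficient version that also holds for the finite ReLU network (Theorem 4.4). Its restriction to polynomial outputs is necessary (Proposition 4.1).
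3. We separate lazy Adam from all kernel methods at polynomial width and training time (Corollary 4.5).

**Paper Organization:** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results. Section 5 introduces sign programs and the theorem that compiles them. Section 6 outlines the proofs, which appear in full in the appendix.

## 2 RELATED WORK

The ANTK limit is due to Littwin & Yang (2023) and was extended to general architectures by Yang & Littwin (2023). Malladi et al. (2023) identified the kernel that governs sign descent with batch size one. Our matrix $M$ below is an instance of it.

Lower bounds for kernels and random features appear in Yehudai & Shamir (2019), Kamath et al. (2020), Ghorbani et al. (2021) and Abbe et al. (2022). We use the dimension argument from this literature. Ba et al. (2022), Damian et al. (2022) and Mahankali et al. (2023) overcome such bounds by moving the features. Bach (2017) overcomes them with an explicit $\ell_1$ penalty over all neurons.

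The closest results are the universality theorems of Abbe & Sandon (2020) and Abbe et al. (2021), in which SGD simulates arbitrary efficient learners. There the learner is encoded in a specially built network and its initialization. Here the network and initialization are standard, the limiting problem is linear least squares, and the learner is encoded in the schedule.

The implicit bias of Adam is known in several specific regimes (Zhang et al., 2024; Li et al., 2025). Gronich & Vardi (2026) show that the margin it maximizes depends on the learning rate schedule. We determine the full range of dependence on the schedule in our model. Storing a computation in the digits of a real number is an idea from Siegelmann & Sontag (1995) and Bartlett et al. (1998). Erasing a computation by running it backwards is due to Bennett (1973).

## 3 PRELIMINARIES

**Data:** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge2$, with its uniform probability measure. A dataset is $S=(x_i,y_i)_{i=1}^N$ with $x_i\in\mathbb S$ and $y_i\in\{\pm1\}$. The network receives $\xi(x)=(x,1)/\sqrt2$, whose last coordinate provides a bias. We write $\xi_i=\xi(x_i)$ and $f(x)=f(\xi(x))$. We always append the *blank example* $\xi_0=(0,1)$ with label $y_0=0$. Let $\mathcal X=\xi(\mathbb S)\cup\{\xi_0\}$.

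**The Network:** The MLP of width $n$ is

$$z(\xi)=W^1\xi,\qquad h(\xi)=n^{-1/2}\,w\,z(\xi)_+,\qquad F(\xi)=n^{-1/2}\,\zeta^\top h(\xi)_+ . \tag{1}$$

All entries of $W^1$, $w$ and $\zeta$ start iid $\mathcal N(0,1)$. As in Littwin & Yang (2023), only the hidden matrix $w$ is trained and the initial output is subtracted, so $f_t=F_t-F_0$. The residuals are $r_{t,i}=y_i-f_t(\xi_i)$.

**Definition 3.1.** A *schedule* is a finite sequence of learning rates $\eta_t\ge0$ and minibatches $B_t\subseteq\{0,\dots,N\}$. It does not depend on the dataset.

**Adam:** Let $g_t=-n\nabla_w\frac12\sum_{i\in B_t}r_{t,i}^2$. In the ANTK parametrization, Adam acts entrywise by

$$w_{t+1}=w_t+\frac{2\pi\eta_t}{n}Q_t,\qquad Q_t=\frac{\sum_{s\le t}\omega^1_{ts}\,g_s}{\big(\sum_{s\le t}\omega^2_{ts}\,g_s^2\big)^{1/2}+\epsilon},\qquad \omega^j_{ts}=\frac{(1-\beta_j)\beta_j^{t-s}}{1-\beta_j^{t+1}}. \tag{2}$$

Here $\epsilon\ge0$, $0/0=0$, and the factor $2\pi$ only fixes units. We fix any $\beta_1,\beta_2\in[0,1)$ with $\beta_1^2<\beta_2$, which includes the defaults, or $\beta_1=\beta_2=0$. By Cauchy–Schwarz, $|Q_t|\le C_\beta$ for a constant $C_\beta$. All constants below may depend on $\beta_1,\beta_2$.

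**The ANTK Limit:** In the limit, $\zeta$ is a standard Gaussian scalar and $z(\xi)=W\cdot\xi$ for a standard Gaussian vector $W$. The field $h$ is centered Gaussian with covariance $\mathbb E\,z(\xi)_+z(\xi')_+$. These three objects are independent. Define the tangent feature

$$\psi(\xi)=\zeta\,\mathbf 1\{h(\xi)>0\}\,z(\xi)_+,\qquad \psi_i=\psi(\xi_i),\qquad \boldsymbol\psi=(\psi_0,\dots,\psi_N).$$

Then $\mathbb E|\psi(\xi)|=1/(2\pi)$ and $\mathbb E\psi(\xi)^2=1/4$. The ANTK dynamics is $f_0=0$ and

$$f_{t+1}(\xi)=f_t(\xi)+2\pi\eta_t\,\mathbb E\big[Q_t(g_0,\dots,g_t)\,\psi(\xi)\big],\qquad g_s=\sum_{i\in B_s}r_{s,i}\psi_i . \tag{3}$$

This is the formula in Theorem C.1 of Littwin & Yang (2023) with $L=2$. That theorem assumes a smooth activation, so we prove directly that (1) tracks (3) under our schedules. We write $f$ for the final predictor.

## 4 WHAT ADAM CAN LEARN WITHOUT LEARNING FEATURES

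A *learning rule* is a measurable map $S\mapsto A_S\in C(\mathbb S)$. It is *symmetric* if the following two conditions hold:

- Applying one orthogonal map to all $x_i$ and to $x$ leaves $A_S(x)$ unchanged.
- Negating all labels negates $A_S$.

Let $H_k$ be the space of spherical harmonics of degree $k$, and let $\Pi_{\ge k}$ project onto degrees at least $k$. For fixed $k$, $\dim H_k\asymp d^k$.

**Proposition 4.1.** *For every schedule, (3) is a symmetric rule and*

$$\|\Pi_{\ge k}f\|_{L^2(\mathbb S)}\le\frac{\pi C_\beta\sum_t\eta_t}{\sqrt{\dim H_k}}. \tag{4}$$

*If Adam is replaced by SGD, with or without momentum, then $f$ lies in a space of dimension at most $N+1$ that does not depend on the labels.*

### 4.1 UNIVERSALITY

For Adam, symmetry is the only constraint that holds across all schedules.

**Theorem 4.2.** *Let $S$ have any distribution under which $x_1,\dots,x_N$ are almost surely distinct and span $\mathbb R^d$. Let $A$ be a symmetric rule with values in $[-1,1]$, and let $\delta\in(0,1)$. There are a schedule and $\epsilon_0>0$ such that, for all $\epsilon\in[0,\epsilon_0]$, the limit (3) satisfies*

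$$\mathbb P_S\Big(\sup_{x\in\mathbb S}|f(x)-A_S(x)|\le\delta\Big)\ge1-\delta .$$

*On a set of datasets of probability at least $1-\delta$, all sufficiently wide networks (1) satisfy $\mathbb E(f(x)-A_S(x))^2\le\delta^2$ for every $x$.*

Subject to continuity in $x$, the theorem covers the posterior mean under any symmetric prior. It also covers the clipped predictor of the feature-learning $\mu$-limit of a Gaussian MLP trained with square loss. In this sense the ANTK limit contains the $\mu$-limit as a learning rule.

### 4.2 EFFICIENT UNIVERSALITY

Put $\sigma=y_1$. A *circuit* takes values in $\{\pm1\}$ and consists of binary AND gates, with free negations and constants. Its inputs are the bits $\sigma y_j$ and tests $\operatorname{sgn}(x_i\cdot x_j-\theta)$, where $i\ne j$ and $|\theta|<1$.

**Definition 4.3.** A *$(k,a,G)$-learner* outputs

$$p_S(x)=\sum_{j\le k}\ \sum_{I\in[N]^j}\alpha_I(S)\prod_{i\in I}(x\cdot x_i).$$

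Each $\sigma\alpha_I$ is a fixed linear combination of at most $d^a$ circuits. The weights have size at most $d^a$, and each circuit has at most $G\le d^a$ gates.

Consider a polynomial-time algorithm that reads the labels and the Gram matrix to inverse-polynomial precision. Suppose it returns polynomially bounded coefficients that are odd in the labels. Expanding them in binary shows that it is such a learner, with $G=\operatorname{poly}(d)$.

If the coefficients are polynomials of bounded degree in the labels and Gram entries, then $G=O(1)$ suffices up to inverse-polynomial error. This is because a Gram entry is approximately a weighted sum of threshold tests.

**Theorem 4.4.** *For all $k,a\ge1$ there is $a'$ such that the following holds for large $d$. Let $N\le d^a$, let the $x_i$ be iid uniform on $\mathbb S$, and let the labels be arbitrary. For every $(k,a,G)$-learner there are a scale $\rho\ge8^{-G}d^{-a'}$ and a schedule such that*

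$$\|f/\rho-p_S\|_{L^2(\mathbb S)}\le d^{-a}\quad\text{with probability at least }1-d^{-a}.$$

*The schedule has at most $d^{a'}$ steps, learning rates at most $d^{a'}$, and batches of size at most $k+1$. The bound holds for all $\epsilon\le(8^Gd)^{-a'}$, both in the limit and at every width $n\ge(8^Gd)^{a'}$.*

*If the inputs are padded with $O(G)$ zero coordinates and $O(G)$ further blank examples are allowed, then $8^G$ can be replaced by $1$ throughout.*

Thus every resource is polynomial when $G=O(1)$, and also for all polynomial-time learners when further blanks are allowed. The scale $\rho$ is known in advance and does not affect the classifier $\operatorname{sgn}f$.

The restriction on the output cannot be removed. By (4), whenever $\sum_t\eta_t/\rho$ is polynomial in $d$, the function $f/\rho$ is within $d^{-a}$ of a polynomial of bounded degree.

**Corollary 4.5.** *Let $g:\mathbb R\to[-1,1]$ be odd and measurable, with $\mathbb E[Zg(Z)]\neq0$ for $Z\sim\mathcal N(0,1)$. Let the examples be iid, with $x$ uniform and $\mathbb E[y\mid x]=g_u(x)=g(\sqrt d\,u\cdot x)$ for an unknown $u\in\mathbb S$. The following hold for large $d$.*

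1. *For every $\delta>0$, Adam reaches $\|f/\rho-g_u\|^2\le\delta$ with probability at least $1-\delta$ from $N=O_{g,\delta}(d)$ samples. It uses one blank example, polynomial width and polynomially many steps.*
2. *For every $k$ there is $\delta_k>0$ such that, for uniform $u$, every kernel method has expected squared error at least $\delta_k$ unless $N=\Omega(d^k)$.*

Here a kernel method is any method whose output lies in a space of dimension at most $N+1$ chosen without seeing the labels. This includes SGD in the same infinite-width limit, with any schedule and any rescaling of the output.

## 5 SIGN PROGRAMS

### 5.1 SIGN STEPS AND INSTRUCTIONS

Suppose Adam sees one minibatch many times at learning rate zero. Its next update is then close to the sign of the gradient. So the basic increments of (3) are the functions

$$D_v(\xi)=2\pi\,\mathbb E[\operatorname{sgn}(v\cdot\boldsymbol\psi)\,\psi(\xi)],\qquad v\in\mathbb R^{N+1},\qquad |D_v|\le1 .$$

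For a single example, $D_{e_i}=M(\cdot,\xi_i)$. Standard Gaussian integrals (Cho & Saul, 2009) give

$$M(\xi,\xi')=\Big(\frac12+\frac{\arcsin\varrho(\xi\cdot\xi')}{\pi}\Big)\frac{1+\xi\cdot\xi'}2,\qquad \varrho(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi},$$

where $\varrho$ is the correlation function of $h$. All our inputs are unit vectors with nonnegative inner products. This gives three facts.

- **(M1)** $M(\xi,\xi)=1$ and $1/4\le M\le1$.
- **(M2)** $M(\xi(x),\xi_0)=\chi_0$ does not depend on $x$. Also $M(\xi(x),\xi(x'))=\chi(x\cdot x')$, where $\chi(0)\le3/4$ and $\chi(s')-\chi(s)\ge(s'-s)/8$ for $s'\ge s$.
- **(M3)** On distinct inputs, the matrix $M$ and the covariance matrix of $h$ are positive definite.

For (M3), both $\varrho$ and $\arcsin$ have nonnegative Taylor coefficients, infinitely many of them positive. High entrywise powers of a correlation matrix with off-diagonal entries in $[0,1)$ tend to the identity. The Schur product theorem then gives the claim.

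**Definition 5.1.** An *instruction* consists of a circuit $C$, a weight $\alpha>0$, a batch $B\ni0$ and a vector $c\in\mathbb R^B$. On a dataset it adds $\alpha\,\sigma C\,D_v$ to the predictor, where $v=M_{BB}\,c$ is extended by zero outside $B$. A *sign program* is a finite list of instructions. Their sum is its output $f^{\rm prog}$.

By (M2), the coordinate $v_0=c_0+\chi_0\sum_{j\ne0}c_j$ does not depend on the data. For $T\ge1$ define

$$p(v,T)=\mathbb P\big(\boldsymbol\psi_B\ne0,\ \ T|v\cdot\boldsymbol\psi|<4\|\boldsymbol\psi_B\|_1+1\big). \tag{5}$$

### 5.2 THE COMPILATION THEOREM

**Setup 5.2.** *Fix a program with $J$ instructions whose circuits have at most $G$ gates. Fix $\gamma,\Delta\in(0,1]$ and $T\ge1$ with $T|v_0|\ge1$ for every instruction. Put $\kappa=\gamma8^{-G-3}$ and fix $\tau\in(0,\kappa]$. A dataset is admissible if:*

1. *Every partial sum of the program has absolute value at most $\kappa$ at $\xi_0$, and at most $1-\gamma$ at $\xi_1,\dots,\xi_N$.*
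2. *Every threshold test satisfies $|x_i\cdot x_j-\theta|\ge\Delta$ and $\theta\le1-\Delta$.*
3. *Summing over instructions, $\sum\alpha\,p(v,T)^{1/2}\le c_\beta\tau$, where $c_\beta=1/(8\pi(C_\beta+1))$.*

*Let $\Lambda\ge2$ bound $N$, $J$, $G$, $T$, $1/\Delta$, $1/\tau$, $\sum\alpha$ and every $\|c\|_1$.*

**Theorem 5.3** (Compilation Theorem). *There is a schedule, depending only on the program and the parameters of Setup 5.2, with the following properties. It has $O(J(G+N)\log\Lambda)$ steps, and its rates are $O(1/\Delta+T\max\|c\|_1+\sum\alpha)$. Its batches are singletons or batches of the program. For a constant $C_0$, every admissible dataset and every $\epsilon\le\Lambda^{-C_0}$:*

1. *In the limit, $\sup_{\mathcal X}|f-f^{\rm prog}|\le\tau$.*
2. *At width $n\ge\Lambda^{C_0}$, $\mathbb E(f(\xi)-f^{\rm prog}(\xi))^2\le2\tau^2$ for every $\xi\in\mathcal X$.*

*With $2G$ further blank examples, the same holds with $\gamma=1/2$ and $\kappa=\gamma8^{-3}$, provided $\sum\alpha\le\kappa$.*

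## 6 PROOF SKETCH

**Core Insight:** A sign step on one example moves the predictor by a fixed function, and the data decides only the direction of the move. We can therefore use very large moves to carry information and cancel them afterwards.

**Part 1: Computing.** An overshoot on example $i$ forces the sign of the residual at example $j$, which copies one bit. Opposite moves on two examples compare their inner product with a threshold. We store the inputs of all gates in the base-8 digits of the blank example's residual. Two sign steps evaluate the leading gate, pass its value on, and erase its digit. Every sign has a margin, so the computation survives momentum, a small $\epsilon$ and finite width.

**Part 2: Writing.** A minibatch step adds $D_v$, which in general lies outside the span of the single-example increments. We prove that the functions $D_v$ span a dense subspace of $C(\mathcal X)$. This gives Theorem 4.2. For Theorem 4.4, we prove that finitely many of them match any monomial in the $x\cdot x_i$ to any fixed Taylor order. Random inputs are nearly orthogonal, so the remainder is polynomially small.

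## 7 CONCLUSION

Frozen features make SGD a kernel method, but they leave Adam able to express every symmetric learning rule. At a polynomial learning-rate budget, the lazy regime limits Adam's predictors to polynomials of bounded degree. It does not impose the sample cost of kernels. Any further implicit bias, and any kernel-type lower bound, must therefore rest on assumptions that exclude schedules like ours. It remains open whether simple schedules retain some of this power, whether the blank example can be dropped, and whether the results hold when several hidden matrices are trained.

---

**Appendix organization.** Appendix A proves the Compilation Theorem. Appendix B deduces the results of Section 4.

## A FULL PROOF OF THEOREM 5.3

We first construct an *ideal run* and then show that Adam follows it.

In the ideal run, the step $(\eta,i)$ adds $\eta\operatorname{sgn}(r_i)M(\cdot,\xi_i)$ to the predictor. Its *margin* is $|r_i|$. *Counter $i$* is the total coefficient of $M(\cdot,\xi_i)$ added by such steps. Adding $t$ to counter $i$ subtracts $tM_{ji}$ from $r_j$.

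### A.1 COPYING A BIT

**Lemma A.1.** *Let $i\ne j$, $r_i\neq0$ and $\|r\|_\infty,|t|\le R$. There is a sequence $\mathrm{Copy}(i\to j,t)$ of at most four steps, depending only on $i,j,t,R$, that adds $t\operatorname{sgn}(r_i)$ to counter $j$ and restores all other counters. Its rates are at most $40R$. Every step after the first has margin at least $R$.*

*Proof.* Put $b=\operatorname{sgn}r_i$ and $H=20R$.

If $t\le0$, use $(H,i),(|t|,j),(H,i)$. After the first step, $-br_j\ge H/4-R$ by (M1), so the second step adds $-b|t|$. Then $-br_i\ge H-2R$, so the third step cancels the first.

If $t>0$, use $(H,i),(2H,i),(t,j),(H,i)$. The first two steps change counter $i$ by $-bH$ in total. The same estimates then apply with $b$ reversed. ∎

We always take $R\ge1$ to be a data-independent bound on $|t|$ and the current residuals.

### A.2 EXECUTING ONE INSTRUCTION

We start with all counters zero. Number the gates $1,\dots,G$ in topological order, with the output last, adding trivial gates if necessary. Put $u_g=\gamma8^{-g-1}$, so that $u_{G+1}=8\kappa$.

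Between the operations below, only counter 0 is nonzero and

$$r_0=e+\sum_{g=0}^{G+1}p_gu_g,\qquad |e|\le\kappa,\qquad |p_0|\le1,\qquad p_g\in\{-3,\dots,3\}.$$

Here $-e$ is the current partial sum of the program at $\xi_0$. Two facts hold in such a state.

- If $p_g$ is the first nonzero digit, then $\operatorname{sgn}r_0=\operatorname{sgn}p_g$ and $|r_0|\ge\frac47u_g-\kappa\ge2\kappa$.
- Counter 0 has size at most $\gamma/2$. Hence $y_jr_j\ge\gamma/2$ and $|r_j|\le3$ for $j\ge1$.

We encode a Boolean value $b'$ as $\sigma b'$. The encoded AND of $b'$ and $b''$ is $\operatorname{sgn}(\sigma b'+\sigma b''-\sigma)$. Digit $p_g$ will collect these three terms for gate $g$.

**Load.** $\mathrm{Copy}(1\to0,-u_0)$ sets $p_0=\sigma$. An encoded constant or label bit has the form $\pm y_j$. It is added to digit $g$ by $\mathrm{Copy}(j\to0,\mp u_g)$.

To add an encoded threshold test, put $P=64/\Delta$ and proceed as follows.

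1. $\mathrm{Copy}(0\to i,P)$ sets counter $i$ to $\sigma P$. Now $\operatorname{sgn}r_0=-\sigma$.
2. $\mathrm{Copy}(0\to j,P\chi(\theta))$ sets counter $j$ to $-\sigma P\chi(\theta)$. Together these two operations change $r_j$ and $r_0$ by
$$-\sigma P\big(\chi(x_i\cdot x_j)-\chi(\theta)\big)\qquad\text{and}\qquad-\sigma\chi_0P\big(1-\chi(\theta)\big).$$
By (M1), (M2) and admissibility, the changes have sizes at least 8 and 2. So $\operatorname{sgn}r_j=-\sigma\operatorname{sgn}(x_i\cdot x_j-\theta)$ and $\operatorname{sgn}r_0=-\sigma$, with margins at least 1.
3. $\mathrm{Copy}(j\to0,\pm u_g)$ adds the required term to digit $g$.
4. $\mathrm{Copy}(0\to j,-P\chi(\theta))$ and then $\mathrm{Copy}(0\to i,P)$ return counters $j$ and $i$ to zero.

When all inputs and constants are loaded, the step $(u_0,0)$ clears $p_0$.

**Evaluate.** Process $g=1,\dots,G$ in order. At its turn, $p_g\in\{\pm1,\pm3\}$ is the leading digit, and $b_g=\operatorname{sgn}p_g$ is the encoded value of gate $g$. Let $w_{gg'}\in[-2,2]$ be the signed number of wires from $g$ to $g'$. The output gate has one signed wire to digit $G+1$.

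Take a step on example 0 with the positive rate

$$2u_g-\sum_{g'>g}w_{gg'}u_{g'}.$$

It replaces $p_g$ by $p_g-2b_g\in\{\pm1\}$ and adds $w_{gg'}b_g$ to each later digit. The step $(u_g,0)$ then clears $p_g$. At the end $r_0=e+bu_{G+1}$, where $b=\sigma C$.

**Write.** Put $H=2T\|c\|_1+4$. Apply $(H,0)$, then $\mathrm{Copy}(0\to j,Tc_j)$ for each $j\in B\setminus\{0\}$, then $(H+Tc_0,0)$. Each operation after the first starts with $-br_0\ge1$. So the counters in $B$ change by $-bTc$ in total, and

$$\|r_B-bTv_B\|_\infty\le3 . \tag{6}$$

Now take a step on the batch $B$ with rate $\alpha$. In the ideal run we define its effect to be the addition of $\alpha bD_v$.

**Erase.** Let $s=\operatorname{sgn}v_0$, which is known in advance. Since $T|v_0|\ge1$, we have $bs\,r_0\ge1/2$. Apply $(H,0)$, then $\mathrm{Copy}(0\to j,-sTc_j)$ for each $j\in B\setminus\{0\}$, then $(H-sTc_0,0)$. Each operation after the first starts with $-bs\,r_0\ge1$, so the counters change by $+bTc$. The new partial sum satisfies condition 1 of Setup 5.2, so $(u_{G+1},0)$ clears the last digit.

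All counters are again zero, and the instruction has been executed in $O(G+|B|)$ steps. No rate or batch depended on the data. Every singleton step had margin at least $2\kappa$.

### A.3 FURTHER BLANK EXAMPLES

Pad the inputs with $2G$ zero coordinates. Add the inputs $(e_{d+1}+e_{d+1+l})/\sqrt2$, for $1\le l\le2G$, with label 0. Assign two of them, $g$ and $\bar g$, to each gate. The values of $M$ against any other input are the same for $g$ and $\bar g$. So opposite changes of their counters affect no other residual.

We store the digit of gate $g$ as the counter pair $(-8p_g,8p_g)$. This contributes $8(1-\chi(0))p_g$ to $r_g$, which has size at least 2 when $p_g\ne0$. Outside threshold tests, the other contributions to $r_g$ have total size at most 1, because $\sum\alpha\le\kappa$.

To add a term to a digit, we alternate Copy operations to $g$ and to $\bar g$, each of size $u_0/10$. Since $\gamma=1/2$, this takes $O(1)$ steps. It disturbs the source residual by at most $u_0/10$, so all margins remain at least $2\kappa$.

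The residual $r_0$ now needs only digits 0 and 1. Set $p_0=\sigma$, compute the gates in order, and copy the output to $p_1$. Erase the gates by repeating the additions in reverse order with opposite signs. Then clear $p_0$ and continue with Write and Erase, using $u_1$ in place of $u_{G+1}$. In the rest of the proof, $N$ includes the added examples.

### A.4 ADAM FOLLOWS THE IDEAL RUN

Index the ideal steps by $s$. Step $s$ adds $\eta_sD_{v_s}$, where $v_s=\operatorname{sgn}(r_i)e_i$ for a singleton and $v_s=bv$ for a batch step. Put $\Sigma=1+\sum_s\eta_s\le\Lambda^{O(1)}$.

The schedule replaces step $s$ by a block of $\ell$ steps on the same batch. The first $\ell-1$ have rate zero and the last has rate $\eta_s$.

**Exceptional events.** For $\lambda\in(0,1)$, let $E_s$ be the union of two events. The first is $\{\|\boldsymbol\psi\|_\infty>1/\lambda\}$, which has probability at most $(N+1)\lambda$. For a singleton step, the second is $\{0<|\psi_i|<\lambda/\kappa\}$, which has probability at most $2\sqrt{\lambda/\kappa}$. For a batch step, the second is the event in (5).

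By condition 3 of Setup 5.2, a choice $\lambda=\Lambda^{-O(1)}$ gives

$$\sum_s\eta_s\,\mathbb P(E_s)^{1/2}\le2c_\beta\tau . \tag{7}$$

**One block.** Suppose the actual residuals have been within $\tau$ of the ideal ones up to the start of block $s$. The gradient $g$ is constant during the block. Off $E_s$, all gradients so far are bounded by some $\Gamma=\Lambda^{O(1)}$, and there are two cases.

If $\boldsymbol\psi_{B_s}=0$, then $g=0=\operatorname{sgn}(v_s\cdot\boldsymbol\psi)$. We have $\omega^1_{tt'}\le\beta_1^{t-t'}$ and $\omega^2_{tt'}\ge(1-\beta_2)\beta_2^{t-t'}$. Cauchy–Schwarz over the earlier gradients gives $|Q|=O((\beta_1/\sqrt{\beta_2})^\ell)$ at the last step of the block. In the memoryless case $Q=0$.

Otherwise $\operatorname{sgn}(v_s\cdot\boldsymbol\psi)\,g\ge\lambda$. For singletons this follows from the margin, and for batch steps from (5) and (6). The numerator of $Q$ is within $2\beta_1^\ell\Gamma$ of $g$. The denominator is within $\beta_2^{\ell/2}\Gamma+\epsilon$ of $|g|$.

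Hence a choice $\ell=O(\log\Lambda)$, with $\epsilon\le\Lambda^{-C_0}$, gives

$$|Q-\operatorname{sgn}(v_s\cdot\boldsymbol\psi)|\le\frac{\tau}{4\Sigma}+(C_\beta+1)\mathbf 1_{E_s}. \tag{8}$$

**Summing the errors.** By (8) and Cauchy–Schwarz, block $s$ adds an error of at most

$$\eta_s\Big(\frac\tau{4\Sigma}+\pi(C_\beta+1)\,\mathbb P(E_s)^{1/2}\Big)$$

at every input. By (7), these errors sum to at most $\tau/2$. This closes the induction and proves claim 1.

### A.5 FINITE WIDTH

Fix a test input $\xi_{N+1}$. Put $U=n(w_t-w_0)$, so that $|U_{\alpha\beta}|\le2\pi C_\beta\Sigma$ at all times. In this subsection $\alpha,\beta$ index neurons.

Given $W^1$, the initial vectors $(h_\alpha(\xi_i))_{i\le N+1}$ are iid Gaussian. Their covariance $\hat K$ is an empirical version of the limiting covariance $K$. Write them as $\hat K^{1/2}\nu_\alpha$, with $\nu_\alpha$ standard Gaussian and independent of $W^1$ and $\zeta$. Set

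$$\bar h_\alpha=K^{1/2}\nu_\alpha,\qquad \bar\psi_{\alpha\beta}(\xi_i)=\zeta_\alpha\mathbf 1\{\bar h_{\alpha,i}>0\}\,z_\beta(\xi_i)_+ .$$

Each $\bar\psi_{\alpha\beta}$ has the law of $\psi$. Two of them are independent unless they share a row or a column. Call row $\alpha$ *bad* if $\min_i|\bar h_{\alpha,i}|\le n^{-1/5}$.

For any fixed $C_1$, the following hold with probability at least $1-\Lambda^{-C_1}$ once $C_0$ is large. They follow from Gaussian tail bounds and the inequalities of Markov and Chebyshev.

- All $|\zeta_\alpha|$, $|z_\beta(\xi_i)|$ and $\|\nu_\alpha\|_\infty$ are at most $\log n$.
- $\|\hat K-K\|\le\Lambda^{O(1)}n^{-1/2}$.
- The fraction of bad rows is at most $\Lambda^{O(1)}n^{-1/5}$.
- For all $s,i$, the averages over $(\alpha,\beta)$ of $\operatorname{sgn}(v_s\cdot\boldsymbol\psi)\psi_i$, $|\psi_i|$ and $|\psi_i|\mathbf 1_{E_s}$, evaluated at $\bar\psi_{\alpha\beta}$, are within $\Lambda^{O(1)}n^{-1/2}$ of their expectations. Indeed, each average has variance at most $1/n$.

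We have $\|\hat K^{1/2}-K^{1/2}\|\le\|\hat K-K\|^{1/2}$. Training moves each $h_\alpha(\xi_i)$ by $O(\Sigma n^{-1/2}\log n)$. So in every good row, $h_\alpha(\xi_i)$ has the sign of $\bar h_{\alpha,i}$ at all times. The gradient entries in that row are exactly $\sum_{i\in B_t}r_{t,i}\bar\psi_{\alpha\beta}(\xi_i)$.

Each bad row contributes $O(\Sigma n^{-1}\log^2n)$ to the output. Hence

$$f_t(\xi_i)=n^{-2}\sum_{\alpha,\beta}U_{\alpha\beta}\,\bar\psi_{\alpha\beta}(\xi_i)+O\big(\Lambda^{O(1)}n^{-1/5}\log^2n\big).$$

Estimate (8) applies to every entry of a good row. The induction of Section A.4 therefore goes through with an additional error of $\Lambda^{O(1)}n^{-1/5}\log^2n\le\tau/2$. This gives $|f-f^{\rm prog}|\le\tau$ at $\xi_{N+1}$.

For the remaining event, $|f(\xi)|$ is always at most $2\pi C_\beta\Sigma$ times the product of the averages of $|\zeta_\alpha|$ and $|z_\beta(\xi)|$. So $\mathbb Ef(\xi)^4=O(\Sigma^4)$. Taking $C_1$ large and applying Cauchy–Schwarz proves claim 2. ∎

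## B PROOFS OF THE RESULTS IN SECTION 4

### B.1 PROOF OF PROPOSITION 4.1

The law of $\psi$ is rotation invariant, $Q_t$ is odd, and $y_0=0$. This gives symmetry.

By (3), $f=\mathbb E[U\psi]$ with $|U|\le2\pi C_\beta\sum_t\eta_t$. The covariance operator of $\psi$ on $L^2(\mathbb S)$ is rotation invariant and has trace $1/4$. So its eigenvalue on $H_j$ is at most $1/(4\dim H_j)$. Since $\dim H_j$ is nondecreasing, Cauchy–Schwarz gives (4).

When $Q_t$ is linear, every increment lies in the span of the functions $\mathbb E[\psi(\cdot)\psi_i]$. ∎

### B.2 PROOF OF THEOREM 4.2

Call $F:\mathbb R^m\to\mathbb R$ *directional* if it is bounded, measurable and odd, and $F(cX)=F(X)$ for $c>0$. The next lemma is the classical injectivity of the hemispherical transform (see Rubin, 1999).

**Lemma B.1.** *Let $X\in\mathbb R^m$ be random, with $m\ge2$, and let $\Psi$ be integrable. If $\mathbb E[\operatorname{sgn}(v\cdot X)\Psi]=0$ for almost every $v$, then $\mathbb E[F(X)\Psi]=0$ for every directional $F$.*

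*Proof.* Integrate over unit vectors $v$ against a spherical harmonic $Y$ of odd degree. The Funk–Hecke coefficients of $\operatorname{sgn}$ are nonzero in every odd degree, so $\mathbb E[Y(X/|X|)\Psi;X\ne0]=0$. Thus the odd part of the induced signed measure on the sphere vanishes. ∎

Call $v\in\mathbb R^B$ *regular* if $\mathbb P(\boldsymbol\psi_B\ne0,\ v\cdot\boldsymbol\psi=0)=0$. By Fubini's theorem, almost every $v$ is regular. At a regular $v$, dominated convergence shows that $v\mapsto D_v\in C(\mathcal X)$ is continuous and that $p(v,T)\to0$ as $T\to\infty$.

**Lemma B.2.** *If the $x_i$ are distinct and span $\mathbb R^d$, then the functions $D_v$ with regular $v\in\mathbb R^{N+1}$ span a dense subspace of $C(\mathcal X)$.*

*Proof.* Suppose a finite signed measure $\nu$ annihilates them. Apply Lemma B.1 with $\Psi=\int\psi(\xi)\,d\nu(\xi)$. It shows that $\nu$ annihilates $\mathbb E[F(\boldsymbol\psi)\psi(\cdot)]$ for every directional $F$.

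Let $\mathcal C=\{W:W\cdot\xi_i>0\text{ for }0\le i\le N\}$. The vector $\boldsymbol\psi$ lies in the open positive orthant exactly when $\zeta>0$, all $h(\xi_i)>0$, and $W\in\mathcal C$. Its direction then determines $W/|W|$, because the $\xi_i$ span $\mathbb R^{d+1}$.

Take $F$ supported on this orthant and its negative. By independence, $\nu$ annihilates

$$P(\xi)\,\mathbb E\big[F_0(W/|W|)\,\mathbf 1_{\mathcal C}(W)\,(W\cdot\xi)_+\big],\qquad P(\xi)=\mathbb P\big(h(\xi)>0,\ \text{all }h(\xi_i)>0\big),$$

for every bounded measurable $F_0$. Slepian's inequality gives $P\ge2^{-N-2}$. Put $\nu'=P\nu$. By continuity in $W$,

$$\int(W\cdot\xi)_+\,d\nu'(\xi)=0\qquad\text{for all }W\in\mathcal C. \tag{9}$$

Choosing $W=(p,1)$ with $|p|<1$ shows that $\nu'$ annihilates all linear functions of $\xi$.

Next let $e\in\mathbb S$ and $\theta\in(0,1)$ satisfy $e\cdot x_i<\theta$ for all $i$. Take $W=(-e,\theta)$ in (9) and subtract the linear function $W\cdot\xi$. We find that $\nu'$ annihilates the bump $(e\cdot x-\theta)_+$, extended by zero at $\xi_0$.

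As $\theta\to1$, the normalized bumps form an approximate identity on $\mathbb S$. So $\nu'$ annihilates every continuous function supported away from the $\xi_i$, and $\nu=\sum_i\nu_i\delta_{\xi_i}$. Finally, the choices $F=\operatorname{sgn}\psi_j$ give $\sum_i\nu_iM_{ij}=0$ for all $j$. Hence $\nu=0$ by (M3), and the Hahn–Banach theorem completes the proof. ∎

*Proof of Theorem 4.2.* Put $\bar A=(1-\delta/2)A$, extended by $\bar A(\xi_0)=0$, and put $\gamma=\delta/4$.

A *cell* specifies the vector $\sigma y$ and an interval for each Gram entry. Membership in a cell is decided by a circuit with $G=O(N^2)$ gates, however short the intervals are. We can therefore fix $\kappa=\gamma8^{-G-3}$ now.

Use the full batch $B=\{0,\dots,N\}$. By (M3) and Fubini's theorem, there is a countable dense set of vectors $c$ such that $v=Mc$ has $v_0\ne0$ and is almost surely regular. By Lemma B.2, for almost every $S$, some finite rational combination of the corresponding $D_{Mc}$ is within $\kappa/4$ of $\sigma\bar A_S$. Choose the first such combination in a fixed enumeration. By symmetry, this choice is a measurable function of $\sigma y$ and the Gram matrix.

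Outside an event of probability $\delta/2$, this countably valued function agrees with one that is constant on the cells of a finite grid. This follows from regularity of Borel measures. We may take grid thresholds that are not atoms of the Gram entries. The indicator of a cell is $(C+1)/2$ for a circuit $C$. We thus obtain a sign program whose output is within $\kappa/4$ of $\bar A_S$ outside that event.

Repeat this program $m$ times with weights divided by $m$, where $m$ is so large that one pass has total weight at most $\kappa/2$. Every partial sum is then within $\kappa$ of $s\bar A_S$ for some $s\in[0,1]$. This gives condition 1 of Setup 5.2.

Put $\tau=\kappa$. For small $\Delta$ and large $T$, conditions 2 and 3 hold outside a further event of probability $\delta/2$. Theorem 5.3 now gives both claims, since $\delta/2+\kappa/4+\sqrt2\,\tau\le\delta$. ∎

### B.3 PROOF OF THEOREM 4.4

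Fix $q\ge1$ and $B=\{0,\dots,q\}$. Put $t=(x\cdot x_i)_{i\le q}$ and $\vartheta=(x_i\cdot x_j)_{i<j\le q}$. Then $D_{M_{BB}c}(x)=\Phi_c(t,\vartheta)$ for a function $\Phi_c$ that does not depend on $d$.

Call $c$ *generic* if all entries of $v=M_{BB}c$ are nonzero at $\vartheta=0$. For generic $c$, the function $\Phi_c$ is smooth near the origin. Indeed, it is the expectation of a fixed, polynomially bounded function of the Gaussian vector

$$\big((|v_i|z(\xi_i))_{i\in B},\ z(\xi(x)),\ (h(\xi_i))_{i\in B},\ h(\xi(x))\big),$$

whose covariance is smooth and nondegenerate near the origin.

**Lemma B.3.** *For every monomial $t^{\mathbf a}$ and integer $R$, there are finitely many generic $c_j$ and polynomials $\pi_j$ such that*

$$t^{\mathbf a}=\sum_j\pi_j(\vartheta)\,\Phi_{c_j}(t,\vartheta)+O\big((|t|+|\vartheta|)^R\big).$$

*Proof.* It suffices to show that the degree-$R$ Taylor polynomials in $t$ of the functions $\Phi_c(t,0)$ span all polynomials of degree at most $R$. A basis chosen from them remains a basis for small $\vartheta$. The coefficients of $t^{\mathbf a}$ in this basis are smooth in $\vartheta$, and we truncate their Taylor series.

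Suppose the span is smaller. Then a nonzero functional $\mathcal L=P(\partial_t)|_{t=0}$, with $P$ a real polynomial, annihilates $D_v$ for almost every $v$. Take $x_i=e_i$. Apply Lemma B.1 with

$$\Psi=\mathcal L\,\mathbb E\big[\psi(\xi(x))\ \big|\ \zeta,\ (h(\xi_i),z(\xi_i))_{i\in B}\big].$$

This is integrable because the conditional Gaussian laws are nondegenerate.

Choose $F$ supported on two opposite orthants, as in Lemma B.2. The probability involving $h$ is a smooth positive function of $t$. Absorbing it into $\mathcal L$ gives another nonzero functional of the same form, which we again call $\mathcal L=P(\partial_t)|_{t=0}$.

Write $W=(V,s)$ with $s$ the bias coordinate, and put $V'=(V_1,\dots,V_q)$. We have shown that the signed measure

$$F_0\longmapsto\mathcal L\,\mathbb E\big[F_0(V'/s)\,\mathbf 1\{s>0\}\,(V\cdot x+s)_+\big] \tag{10}$$

on $\mathbb R^q$ vanishes on $\{p:\text{all }p_i>-1\}$. Up to a constant, its density is

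$$\int_0^\infty Y(sp,s)\,s^q\,e^{-s^2(1+|p|^2)/2}\,ds,\qquad Y(V',s)=\mathcal L\,\mathbb E[(V\cdot x+s)_+\mid V',s].$$

The function $Y$ is a polynomial in $V'$ whose coefficients grow at most linearly in $s$. So the density is real analytic in $p$, and it vanishes everywhere.

We now take the Fourier transform of (10). Let $\varphi$ be the standard Gaussian density and let $\Upsilon(s)=\mathbb E(s+Z)_+$. The function $\Upsilon$ is entire and $\Upsilon''=\varphi$. For fixed $s>0$, Gaussian integration gives

$$\mathbb E\big[e^{\mathrm i\,m\cdot V'/s}(V\cdot x+s)_+\big]=e^{-|m|^2/(2s^2)}\,\Upsilon(s+\mathrm i\,m\cdot t/s).$$

Let $P_j$ be the homogeneous part of $P$ of degree $j$. Then for all $m\ne0$,

$$\sum_j\mathrm i^jP_j(m)\,I_j(|m|)=0,\qquad I_j(\omega)=\int_0^\infty s^{-j}\,\Upsilon^{(j)}(s)\,e^{-\omega^2/(2s^2)}\varphi(s)\,ds. \tag{11}$$

As $\omega\to\infty$, Laplace's method gives

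$$I_0,\ I_1=e^{-\omega+o(\omega)},\qquad I_2=e^{-\sqrt2\,\omega+o(\omega)}.$$

For $j\ge2$ we have $s^{-j}\Upsilon^{(j)}(s)=(-1)^js^{-2}\varphi(s)(1+O(s^{-2}))$ as $s\to\infty$. Bounded values of $s$ contribute only $e^{-\Omega(\omega^2)}$ to the integrals. Hence $I_j/I_2\to(-1)^j$.

The real and imaginary parts of (11) separate even from odd $j$. Let $m\to\infty$ along a ray. In each part, the term with $j\le1$ would dominate exponentially, so $P_0=P_1=0$. The remaining term of highest degree would then dominate polynomially. Thus $P=0$, a contradiction. ∎

*Proof of Theorem 4.4.* Outside probability $N^2e^{-\Omega(\sqrt d)}$, all off-diagonal Gram entries are at most $d^{-1/4}$ in size. The same bound holds for all $x\cdot x_i$, outside a set of test points of measure $Ne^{-\Omega(\sqrt d)}$.

Apply Lemma B.3 to each monomial of $p_S$. Its batch consists of the blank example and the indices in that monomial, with $q=1$ for the constant monomial. Only finitely many vectors $c_j$ and polynomials $\pi_j$ occur. For a large constant $R$, the total remainder at good test points is at most $d^{-a}/8$.

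For $|s|\le1/2$ we have $s=\frac12\int_{-1/2}^{1/2}\operatorname{sgn}(s-\theta)\,d\theta$. Replace each Gram entry in $\pi_j$ by a Riemann sum of inverse-polynomial mesh, and expand the products. This gives a sign program with the following properties:

- It has $d^{O(1)}$ instructions and total weight at most some $\mathcal W=d^{O(1)}$, with $\mathcal W\ge1$.
- Its circuits have $G+O(1)$ gates.
- Its output is within $d^{-a}/4$ of $p_S$ at good test points.

Both functions are bounded by $d^{O(1)}$ everywhere, so they are within $d^{-a}/2$ in $L^2(\mathbb S)$.

Take $\gamma=1/2$, multiply all weights by $\rho=\kappa/\mathcal W$, and put $\tau=\rho d^{-2a}/4$. Condition 1 of Setup 5.2 holds because the total weight is now at most $\kappa$.

Tests with $|\theta|>1/2$ can be replaced by constants. Each Gram entry has density $O(\sqrt d)$. A union bound therefore gives condition 2 with $\Delta=d^{-O(1)}$, outside probability $d^{-a}/4$.

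For condition 3, the entries of each $v_B$ are bounded away from zero, and $(z(\xi_i))_{i\in B}$ has uniformly nondegenerate covariance. When $\boldsymbol\psi_B\ne0$, we have $v\cdot\boldsymbol\psi=\zeta\sum_{i\in B'}v_iz(\xi_i)$ for some nonempty $B'\subseteq B$. So for every $u>0$,

$$p(v,T)=O(u)+\mathbb P\big(4\|\boldsymbol\psi_B\|_1+1>Tu^2\big)=O\Big(u+\frac1{Tu^2}\Big).$$

Thus $p(v,T)=O(T^{-1/3})$. The common factor $\rho$ cancels in condition 3, so $T=d^{O(1)}$ suffices.

Theorem 5.3 now applies with $\Lambda=8^Gd^{O(1)}$, or with $\Lambda=d^{O(1)}$ when further blanks are used. In both cases the number of steps and the rates are $d^{O(1)}$. In the limit, the additional error in $f/\rho$ is at most $\tau/\rho$. At finite width, integrate claim 2 over $x$ and apply Markov's inequality. ∎

### B.4 PROOF OF COROLLARY 4.5

**Upper bound.** Let $\lambda_d=\mathbb E[\sqrt d\,(u\cdot x)\,g_u(x)]$. This does not depend on $u$ and tends to $\mathbb E[Zg(Z)]\ne0$. Define

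$$\hat u=\frac{\sqrt d}{\lambda_dN}\sum_{i=1}^Ny_ix_i,\qquad\text{so that}\qquad \mathbb E\hat u=u,\qquad \mathbb E|\hat u-u|^2\le\frac d{\lambda_d^2N}.$$

Choose an odd polynomial $P$ with $\mathbb E(P(Z)-g(Z))^2\le\delta/16$. The law of $\sqrt d\,u\cdot x$ converges to that of $Z$ in total variation, with bounded moments of every order. So $\|P(\sqrt d\,u\cdot x)-g_u\|\le\sqrt\delta/3$ for large $d$.

When $|\hat u-u|\le1$, we also have

$$\|P(\sqrt d\,\hat u\cdot x)-P(\sqrt d\,u\cdot x)\|\le C_P|\hat u-u|.$$

If $N$ is a large multiple of $d$, this is at most $\sqrt\delta/3$ with probability at least $1-\delta/2$.

In the expansion of $P(\sqrt d\,\hat u\cdot x)$, each coefficient is a polynomially bounded constant times a product of an odd, bounded number of labels. So this estimator is a learner with $G=O(1)$, and Theorem 4.4 proves the first claim.

**Lower bound.** Let $g_{u,j}$ be the component of $g_u$ in $H_j$. For uniform $u$, the operator $\mathbb E_u[g_u\otimes g_u]$ has eigenvalue $\|g_{u,j}\|^2/\dim H_j$ on $H_j$. A space $\mathcal V$ chosen without the labels is independent of $u$. Therefore

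$$\mathbb E\,\operatorname{dist}(g_u,\mathcal V)^2\ \ge\ \|\Pi_{\ge k}g_u\|^2-\frac{N+1}{\dim H_k}.$$

As $d\to\infty$, the first term tends to the squared Gaussian $L^2$ distance from $g$ to the polynomials of degree below $k$. This distance is positive because $g$ is bounded and not almost everywhere constant. Taking $\delta_k$ to be half of this limit proves the second claim. ∎
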